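# Asymptotic Efficiency of Variational Laplace by Exchanging Two Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Laplace approximates a posterior distribution by a product of Gaussians. Keck (2025) gave general conditions under which the resulting means are consistent and asymptotically efficient, deriving efficiency from a theorem that rests on empirical process theory. We give a short direct proof. Because the observations are exchangeable, the expected error of linearizing the score can be bounded using a single observation, and dominated convergence shows that this bound vanishes. The argument needs no empirical process, uniform law of large numbers or mean value theorem. The original proof also uses a square-integrable Lipschitz bound on the score, which it attributes to smoothness. We need only an integrable bound at the true parameter. An example shows that smoothness does not provide such a bound and that efficiency can fail without it.

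*Keywords:* variational Laplace, point estimation, asymptotic efficiency, exchangeability

## 1. Introduction

Many Bayesian analyses in cognitive neuroscience involve posteriors that cannot be computed exactly. A common substitute is variational Laplace (Friston et al., 2007), which divides the parameters into blocks and updates a Gaussian approximation for one block at a time. Its updates do not exactly optimize the variational objective, so guarantees for variational inference do not automatically cover them.

The main theorem of Keck (2025, Theorem 1) supplies a guarantee. The fixed points of the scheme solve the likelihood equation up to a remainder, and if this remainder is small they behave asymptotically like a maximum-likelihood estimator. The difficult step is to linearize the score at an estimate that depends on the whole sample. Our purpose is to show that the symmetry of the sample reduces this step to the definition of a derivative.

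Sections 2 and 3 introduce the scheme and the statistical setting. Section 4 reviews the existing proofs. Section 5 states the theorem, together with an example that explains its Lipschitz hypothesis, and Section 6 compares methods and assumptions. The complete proof is in Appendix A. The example, on which the proof does not depend, is verified in Appendix B.

## 2. Variational Laplace

For data $y=(y_1,\dots,y_n)$ and a parameter $\theta\in\Theta\subset\mathbb R^d$ with blocks $\theta_1,\dots,\theta_p$, write the log joint density as

$$L_y(\theta)=\sum_{i=1}^n\ln p(y_i|\theta)+\ln p(\theta).$$

As in Keck (2025), the log-likelihood and the log prior are three times differentiable in $\theta$. Let $H_k(\theta)$ be the $k$-th diagonal block of the Hessian of $L_y$, or a differentiable approximation used in its place. Given means $\mu_k$ and covariance matrices $\Sigma_k$, the variational energy of block $j$ is

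$$I_j(\theta_j)=L_y(\theta_j,\mu_{/j})+\frac12\sum_{k\ne j}\operatorname{tr}\big[\Sigma_kH_k(\theta_j,\mu_{/j})\big],\tag{1}$$

where $\mu_{/j}$ collects the other means. At a fixed point of the scheme, each $\mu_j$ maximizes $I_j$, and $\Sigma_j=-H_j(\mu)^{-1}$.

Throughout, $\mu^{(n)}$ is the mean vector of a fixed point, chosen as a measurable function of the sample. Keck's remainder $R^{(n)}\in\mathbb R^d$ has the blocks

$$R_j^{(n)}=\frac1n\,\nabla_{\theta_j}\Big(-\ln p(\theta)+\frac12\sum_{k\ne j}\operatorname{tr}\big[H_k(\mu^{(n)})^{-1}H_k(\theta)\big]\Big)\Big|_{\theta=\mu^{(n)}}.\tag{2}$$

## 3. Frequentist Asymptotics

Let $y_1,y_2,\dots$ be independent with common density $p(\cdot|\theta_0)$, where $\theta_0\in\Theta$. We use $x$ for the value of one observation and put

$$s(x,\theta)=\nabla_\theta\ln p(x|\theta),\qquad h(x)=\nabla^2_\theta\ln p(x|\theta)\big|_{\theta=\theta_0},\qquad \Psi^{(n)}(\theta)=\frac1n\sum_{i=1}^ns(y_i,\theta).$$

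The Kullback–Leibler divergence from the true density and the Fisher information at $\theta_0$ are

$$D(\theta)=\operatorname{D_{KL}}\big(p(\cdot|\theta_0)\,\|\,p(\cdot|\theta)\big),\qquad \mathcal I=\mathbb E\big[s(y_1,\theta_0)s(y_1,\theta_0)^T\big].$$

Suppose that $\mathcal I$ is finite. At $\theta_0$ we have $\nabla p=ps$ and $\nabla^2p=p(h+ss^T)$. Hence the usual requirement that $\int p(x|\theta)\,dx=1$ can be differentiated twice under the integral sign says that $h(y_1)$ is integrable and

$$\mathbb E[s(y_1,\theta_0)]=0,\qquad \mathbb E[h(y_1)]=-\mathcal I.\tag{3}$$

This is the form in which Keck (2025) uses the interchange assumption, and we adopt it.

## 4. Frequentist Properties of Variational and Likelihood Estimators

Wang and Blei (2019) established consistency and asymptotic normality for exact variational optimizers. For variational Laplace, Keck (2025) observed that a fixed point is an approximate zero of $\Psi^{(n)}$, and then applied Theorems 5.9 and 5.21 of van der Vaart (1998). The first is elementary, and our consistency step is its usual proof written out. The second assumes

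$$\|s(x,\theta)-s(x,\theta')\|\le m(x)\|\theta-\theta'\|\quad\text{for }\theta,\theta'\text{ near }\theta_0,\qquad \mathbb E[m(y_1)^2]<\infty.\tag{4}$$

Its proof uses (4) to bound bracketing numbers and obtain a Donsker class. Keck (2025, Appendix A.3.1) invokes (4) as a consequence of the likelihood being sufficiently smooth.

The classical alternative, due to Cramér (1946), assumes an integrable bound on third derivatives, which (4) does not supply. Later proofs combine the mean value theorem with a uniform law of large numbers for the Hessian (Ferguson, 1996, Theorem 18). Closest to our argument is Lemma 4.3 of Newey and McFadden (1994). It handles an average at an estimated parameter by applying dominated convergence to suprema over shrinking balls, a device going back to Wald (1949). Recent formalizations stress two steps that short presentations tend to omit: justifying the law of large numbers at a random argument (Coretto, 2026), and deriving the $\sqrt n$-rate before using it (García Meixide, 2026).

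We keep the combination of dominated convergence and Markov's inequality used by Newey and McFadden, but replace the suprema by an exchange of two observations. Such exchanges are familiar from nearest-neighbour methods (Stone, 1977) and algorithmic stability (Bousquet and Elisseeff, 2002). Dividing a linearization error by the distance to $\theta_0$ is also standard (Pollard, 1985). Our last step, which absorbs the error and yields the rate, is the one that ends the proof of van der Vaart's Theorem 5.21.

## 5. Results

### 5.1. General Asymptotic Properties of Variational Laplace

We replace (4) by the following weaker condition.

**(L)** There are $\delta>0$ and a measurable $m\ge0$ with $\mathbb E[m(y_1)]<\infty$ such that, for all $x$ and all $\theta\in\Theta$ with $\|\theta-\theta_0\|\le\delta$,

$$\|s(x,\theta)-s(x,\theta_0)\|\le m(x)\|\theta-\theta_0\|.$$

**Theorem 1.** *Suppose that*

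1. *$\mu^{(n)}\in\operatorname{int}\Theta$;*
2. *$R^{(n)}\xrightarrow{\mathbb P}0$;*
3. *$\sup_{\theta\in\Theta}\|\Psi^{(n)}(\theta)+\nabla D(\theta)\|\xrightarrow{\mathbb P}0$;*
4. *$c_\varepsilon:=\inf_{\theta\in\Theta:\,\|\theta-\theta_0\|\ge\varepsilon}\|\nabla D(\theta)\|>0$ for every $\varepsilon>0$.*

*Then $\mu^{(n)}\xrightarrow{\mathbb P}\theta_0$. Suppose further that $\sqrt nR^{(n)}\xrightarrow{\mathbb P}0$, that $\mathcal I$ is finite and invertible, and that (3) and (L) hold. Then*

$$\sqrt n\,(\mu^{(n)}-\theta_0)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}).$$

These are both conclusions of Keck's theorem. Its fifth condition, $\nabla_\theta\mathbb E[\ln p(y_1|\theta)]=\mathbb E[s(y_1,\theta)]$, is not needed. Condition (L) is not listed in Keck's statement, but it follows from the bound (4) used in Keck's proof.

The idea is easiest to see when $\mu^{(n)}$ does not depend on the order of the observations. Let $\rho(x,\theta)$ be the error of linearizing $s(x,\cdot)$ at $\theta_0$, divided by $\|\theta-\theta_0\|$. All pairs $(y_i,\mu^{(n)})$ have the same distribution, so

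$$\mathbb E\Big[\frac1n\sum_{i=1}^n\rho(y_i,\mu^{(n)})\Big]=\mathbb E\big[\rho(y_1,\mu^{(n)})\big].$$

On the right, the observation stays fixed while $\mu^{(n)}$ approaches $\theta_0$. Differentiability makes the integrand tend to zero, and (L) dominates it near $\theta_0$. Appendix A gives the argument for an arbitrary choice of fixed points.

### 5.2. A Smooth Model Without Efficiency

If the smoothness assumption of Keck (2025) is understood to include (4), then Theorem 1 contains Keck's theorem. If it means differentiability alone, the efficiency assertion of that theorem is false, by the next result.

**Proposition 1.** *For every $r\in(0,1)$ there are an identifiable model with $\Theta=\mathbb R$, a standard normal prior and an infinitely differentiable log-likelihood, and fixed points $\mu^{(n)}$, with the following properties.*

*(a) For every true value $\theta_0$, all hypotheses of Theorem 1 other than (L) hold, as does Keck's fifth condition.*

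*(b) For $\theta_0=0$, the inequality in (L) holds with $\mathbb E[m(y_1)^r]<\infty$, and $\mathcal I=1$. Nevertheless,*

$$\mathbb P\big[1\le\sqrt n\,\mu^{(n)}\le2\big]\longrightarrow0,$$

*so $\sqrt n\,\mu^{(n)}$ does not converge in distribution to $\mathcal N(0,1)$.*

Thus (L) cannot be deleted, and its first moment cannot be replaced by a moment of any lower order.

## 6. Discussion

### 6.1. Comparison of Proofs

The proofs described in Section 4 all use the central limit theorem and Slutsky's lemma. They differ in how they reach the linear approximation.

| Proof | Local hypothesis | Linearization | Control at the estimate |
|---|---|---|---|
| Keck, via van der Vaart | Bound (4) | Derivative of the expected score | Bracketing, Donsker theorem, asymptotic equicontinuity |
| Cramér | Dominated third derivatives | Second-order Taylor formula for the score | Law of large numbers for the dominating function |
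| Ferguson; Newey and McFadden | Continuous, dominated Hessian | Mean value theorem | Uniform law of large numbers, or suprema over shrinking balls |
| Appendix A | (L) | Definition of the derivative | Dominated convergence for one observation |

Given (3), each of the first three hypotheses implies (L). Compared with the original proof, ours removes all empirical process theory. Compared with the Hessian proofs, it removes the intermediate parameter values and the uniform control they require. The Hessian is evaluated only at $\theta_0$, and the efficiency argument takes no supremum over parameters.

### 6.2. Model Assumptions

At interior points $\theta_0$, condition (L) holds in the two model classes studied by Keck (2025). In a natural exponential family, $s(x,\theta)-s(x,\theta_0)$ is a smooth function of $\theta$ alone, so $m$ may be constant. In a Gaussian transform model with twice continuously differentiable mean and positive definite covariance functions, the Hessian of the log-likelihood is quadratic in $x$ with locally bounded coefficients. There $m(x)=C(1+\|x\|^2)$ suffices. Proposition 1 therefore does not affect these applications.

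## 7. Conclusion

Once the fixed points of variational Laplace are recognized as approximate zeros of the score, consistency follows from the triangle inequality. Efficiency follows from exchangeability, dominated convergence and the basic limit theorems, under a Lipschitz bound whose moment order cannot be lowered.

## Appendix A. Derivation of the Main Result

**Consistency.** Insert $\Sigma_k=-H_k(\mu^{(n)})^{-1}$ in (1). By (2), the gradient of $I_j$ at $\mu_j^{(n)}$ is the $j$-th block of $n(\Psi^{(n)}(\mu^{(n)})-R^{(n)})$. It vanishes because the maximum is interior. Hence

$$\Psi^{(n)}(\mu^{(n)})=R^{(n)}.\tag{A.1}$$

Conditions 2 and 3 now give

$$\|\nabla D(\mu^{(n)})\|\le\|R^{(n)}\|+\sup_{\theta\in\Theta}\|\Psi^{(n)}(\theta)+\nabla D(\theta)\|\xrightarrow{\mathbb P}0.$$

By condition 4, $\mathbb P[\|\mu^{(n)}-\theta_0\|\ge\varepsilon]\le\mathbb P[\|\nabla D(\mu^{(n)})\|\ge c_\varepsilon]\to0$.

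**Reduction to one observation.** For $0<\|\theta-\theta_0\|\le\delta$, define

$$\rho(x,\theta)=\frac{\|s(x,\theta)-s(x,\theta_0)-h(x)(\theta-\theta_0)\|}{\|\theta-\theta_0\|},$$

and put $\rho(x,\theta)=0$ otherwise. By the definition of the derivative, $\rho(x,\theta)\to0$ as $\theta\to\theta_0$, for each $x$. Also $\rho(x,\theta)\le m(x)+\|h(x)\|$, and this bound is integrable by (L) and (3).

Choose $J_n$ uniformly from $\{1,\dots,n\}$, independently of the data. Let $\tilde\mu^{(n)}$ be the estimate computed after exchanging $y_1$ and $y_{J_n}$. Given $J_n=i$, the rearranged sample has the same distribution as the original one, and $y_1$ occupies position $i$. So, given $J_n=i$, the pair $(y_1,\tilde\mu^{(n)})$ is distributed as $(y_i,\mu^{(n)})$. Averaging over $i$ shows that $\tilde\mu^{(n)}\xrightarrow{\mathbb P}\theta_0$ and

$$\mathbb E\Big[\frac1n\sum_{i=1}^n\rho(y_i,\mu^{(n)})\Big]=\mathbb E\big[\rho(y_1,\tilde\mu^{(n)})\big]\longrightarrow0.\tag{A.2}$$

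The limit follows by dominated convergence, since every subsequence has a further subsequence along which $\tilde\mu^{(n)}\to\theta_0$ almost surely.

**Efficiency.** Put

$$V_n=\sqrt n\,(\mu^{(n)}-\theta_0),\qquad Z_n=\sqrt n\,\mathcal I^{-1}\big(\Psi^{(n)}(\theta_0)-R^{(n)}\big).$$

By (3), the central limit theorem and $\sqrt nR^{(n)}\xrightarrow{\mathbb P}0$, we have $Z_n\xrightarrow{d}\mathcal N(0,\mathcal I^{-1})$. By (A.1),

$$V_n-Z_n=\sqrt n\,\mathcal I^{-1}\big(\Psi^{(n)}(\mu^{(n)})-\Psi^{(n)}(\theta_0)+\mathcal I(\mu^{(n)}-\theta_0)\big).$$

When $\|\mu^{(n)}-\theta_0\|\le\delta$, the triangle inequality therefore gives

$$\|V_n-Z_n\|\le\eta_n\|V_n\|,\qquad \eta_n:=\|\mathcal I^{-1}\|\Big(\frac1n\sum_{i=1}^n\rho(y_i,\mu^{(n)})+\Big\|\frac1n\sum_{i=1}^nh(y_i)+\mathcal I\Big\|\Big).$$

The first term of $\eta_n$ tends to zero in probability by (A.2) and Markov's inequality. The second does so by (3) and the law of large numbers. Thus, with probability tending to one, the displayed inequality holds and $\eta_n\le\frac12$. On this event $\|V_n\|\le2\|Z_n\|$, and so

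$$\|V_n-Z_n\|\le2\eta_n\|Z_n\|\xrightarrow{\mathbb P}0.$$

Slutsky's lemma gives $V_n\xrightarrow{d}\mathcal N(0,\mathcal I^{-1})$, which proves Theorem 1. $\qquad\blacksquare$

## Appendix B. Supplementary Results

This appendix proves Proposition 1.

### B.1. The Model

Fix $\alpha$ with $\max(1,2r)<\alpha<2$. An observation is a pair $x=(t,z)$, where $\mathbb P[t>v]=v^{-\alpha}$ for $v\ge1$ and

$$z\,|\,t\sim\mathcal N(f_t(\theta),1),\qquad f_t(\theta)=\theta+g(t\theta),\qquad g(v)=\arctan(v^3).$$

From $g'(v)=3v^2/(1+v^6)$ and $g''(v)=(6v-12v^7)/(1+v^6)^2$ we obtain

$$1\le f_t'(\theta)\le1+3\min(t,1/|\theta|),\qquad f_t(0)=f_t''(0)=0,\qquad f_t'(0)=1.\tag{B.1}$$

The functions $g(v)$, $vg'(v)$ and $v^2g''(v)$ are bounded. Hence, for each fixed $\theta$, the quantities $f_t(\theta)$, $f_t'(\theta)$ and $f_t''(\theta)$ are bounded in $t$. The model is identifiable because each $f_t$ is strictly increasing.

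There is one block, so the variational energy is $L_y$. With the standard normal prior,

$$L_y(\theta)-L_y(0)=W(\theta)-\frac12\sum_{i=1}^nf_{t_i}(\theta)^2-\frac{\theta^2}2,\qquad W(\theta):=\sum_{i=1}^nz_if_{t_i}(\theta).$$

The function $L_y$ is continuous and tends to $-\infty$ as $|\theta|\to\infty$. Let $\mu^{(n)}$ be its smallest maximizer. Comparison with $\theta=0$ gives

$$\sum_{i=1}^nf_{t_i}(\mu^{(n)})^2\le2W(\mu^{(n)}).\tag{B.2}$$

To see that $\mu^{(n)}$ belongs to a fixed point, condition on all data except $z_1$. Then $L_y'(\theta)=f_{t_1}'(\theta)(z_1-\phi(\theta))$ for a fixed smooth function $\phi$. Thus $L_y'$ and $L_y''$ have a common zero only if $z_1$ is a critical value of $\phi$, which has probability zero by Sard's theorem. The variance $-1/L_y''(\mu^{(n)})$ is therefore almost surely finite and positive.

### B.2. Proof of Part (a)

Fix any $\theta_0\in\mathbb R$. Condition 1 holds because $\Theta=\mathbb R$.

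*Remainder.* By (B.1), (B.2) and the Cauchy–Schwarz inequality,

$$n(\mu^{(n)})^2\le\sum_{i=1}^nf_{t_i}(\mu^{(n)})^2\le4\sum_{i=1}^nz_i^2.$$

Hence $\mu^{(n)}$ is bounded in probability. Since $R^{(n)}=\mu^{(n)}/n$, both remainder conditions hold.

*Conditions 3 and 4, and Keck's fifth condition.* The score $s(x,\theta)=(z-f_t(\theta))f_t'(\theta)$ satisfies

$$s(x,\theta)+\theta=\big(z-g(t\theta)\big)\big(1+tg'(t\theta)\big)-t\theta\,g'(t\theta).$$

The right side is bounded in absolute value by $C(1+|z|)t$. This is integrable because $\alpha>1$ and $\mathbb E[|z|\mid t]$ is bounded. We may therefore differentiate under the expectation, which gives Keck's fifth condition and

$$D'(\theta)=-\mathbb E[s(y_1,\theta)]=\mathbb E\big[(f_t(\theta)-f_t(\theta_0))f_t'(\theta)\big].$$

As $f_t'\ge1$, we get $|D'(\theta)|\ge|\theta-\theta_0|$, and condition 4 follows. Moreover, $s(x,\theta)+\theta\to z\mp\pi/2$ as $\theta\to\pm\infty$, so this function extends continuously to $[-\infty,\infty]$. The uniform law in Appendix C yields condition 3.

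*Fisher information.* The residual $e=z-f_t(\theta_0)$ is standard normal and independent of $t$, and

$$s(x,\theta_0)=ef_t'(\theta_0),\qquad h(x)=ef_t''(\theta_0)-f_t'(\theta_0)^2.$$

Both derivatives of $f_t$ are bounded in $t$. Thus (3) holds, with $1\le\mathcal I=\mathbb E[f_t'(\theta_0)^2]<\infty$.

### B.3. Proof of Part (b)

Let $\theta_0=0$. Then $\mathcal I=1$, and the $z_i$ are standard normal and independent of the $t_i$. For $|\theta|\le1$,

$$|\partial_\theta s(x,\theta)|=\big|(z-f_t(\theta))\,t^2g''(t\theta)-f_t'(\theta)^2\big|\le C(1+|z|)t^2=:m(x).$$

This gives the inequality in (L), and $\mathbb E[m(y_1)^r]<\infty$ because $2r<\alpha$.

Now put

$$a_n=n^{1-\alpha/2},\qquad N_n=\#\{i\le n:t_i\ge\sqrt n\},\qquad B_n=\int_0^{2/\sqrt n}|W'(\theta)|\,d\theta.$$

Suppose that $1\le\sqrt n\,\mu^{(n)}\le2$. Each index counted by $N_n$ contributes at least $g(1)^2$ to the left side of (B.2), while $W(\mu^{(n)})\le B_n$ because $W(0)=0$. Hence

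$$\mathbb P\big[1\le\sqrt n\,\mu^{(n)}\le2\big]\le\mathbb P\big[g(1)^2N_n\le2B_n\big].\tag{B.3}$$

The variable $N_n$ is binomial with mean $a_n\to\infty$, so $N_n/a_n\xrightarrow{\mathbb P}1$. For $0<\theta\le1$, independence and (B.1) give

$$\mathbb E[W'(\theta)^2]=n\,\mathbb E[f_t'(\theta)^2]\le16n\,\mathbb E[\min(t,1/\theta)^2]\le32n\int_0^{1/\theta}v^{1-\alpha}\,dv=Cn\theta^{\alpha-2}.$$

Consequently, for $n\ge4$,

$$\mathbb E[B_n]\le C\sqrt n\int_0^{2/\sqrt n}\theta^{\alpha/2-1}\,d\theta\le C\sqrt{a_n}.$$

Thus $B_n/a_n\xrightarrow{\mathbb P}0$, and the right side of (B.3) tends to zero. $\qquad\blacksquare$

## Appendix C. Auxiliary Material & Notation

Vectors carry the Euclidean norm and matrices the operator norm. The constant $C$ may change from one occurrence to the next and depends at most on $\alpha$.

Appendix A uses only dominated convergence, Markov's inequality, Slutsky's lemma, and the law of large numbers and central limit theorem for independent, identically distributed vectors. Appendix B also uses the following two results.

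**Uniform law of large numbers** (Jennrich, 1969, Theorem 2). Let $K$ be a compact subset of a Euclidean space. Let $a(x,\theta)$ be measurable in $x$ and continuous in $\theta\in K$, with $|a(x,\theta)|\le b(x)$ and $\mathbb E[b(y_1)]<\infty$. Then, almost surely,

$$\sup_{\theta\in K}\Big|\frac1n\sum_{i=1}^na(y_i,\theta)-\mathbb E[a(y_1,\theta)]\Big|\longrightarrow0.$$

We apply this to $[-\infty,\infty]$, identified with a compact interval through the arctangent.

**Sard's theorem** (Sard, 1942). If $\phi:\mathbb R\to\mathbb R$ is continuously differentiable, then $\{\phi(\theta):\phi'(\theta)=0\}$ has Lebesgue measure zero.
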